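# Stability Analysis of a Lossy Quantum Network: The Per-Link Load Condition Suffices When Links Succeed with Probability at Most $1/\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quantum network whose links generate entanglement independently in each time-slot. Entanglement lasts for one slot, and each type of request needs a fixed set of at least two links. Vasantam and Towsley introduced one linear load condition per link for this model, and showed by examples with perfect links that these conditions do not imply stability. We ask whether the obstruction survives when the links are lossy.

We prove that if every link succeeds with probability at most $1/\sqrt3$, then all arrival rates satisfying the per-link conditions can be stabilized, whatever the topology and the sizes of the requests. If the probabilities are at most $1/2$, one fixed priority order stabilizes all these rates, and $1/2$ is the exact threshold for this property. For a switch with bipartite requests and unrestricted policies, the exact threshold is $3/4$. For general networks and unrestricted policies, we place the threshold between $1/\sqrt3$ and $0.721$ but do not determine it. Finally, the load that can be guaranteed in every network with link probabilities at most $p$ is asymptotic to $e(1-p)$ as $p\to1$.

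## 1 Introduction

Quantum key distribution, distributed sensing and distributed quantum computation all consume entanglement shared by distant users. A quantum network produces it by joining the entangled pairs generated on individual links. Generation often fails, and the pairs that are created decay quickly, so the network must decide in each time-slot which requests receive them.

In this paper we work with the model of Vasantam and Towsley [1]. Link $r$ succeeds with probability $p_r$. Requests of type $i$ arrive at rate $\lambda_i$, need all the links in a set $L_i$, and have measurement success probability $q_i$. The region $\Lambda$ of [1] consists of the arrival rates for which
$$\rho:=\max_r\sum_{i:\,r\in L_i}\frac{\lambda_i}{q_i\prod_{t\in L_i}p_t}<1. \tag{1}$$
Each summand is the fraction of slots in which $L_i$ would have to be reserved for type $i$, if reservations were made before seeing the link states. Thus (1) says that no link is overbooked. Reservations that overbook no link may still be impossible to fit together, and [1] gives two unstable examples inside $\Lambda$. In both, every link succeeds with probability one.

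How good must the links be for such examples to exist? Is there a level of loss, independent of the network, beyond which (1) guarantees stability? With perfect links, (1) can overestimate what is achievable by an arbitrarily large factor. We show that a constant amount of loss nevertheless removes the whole gap. The scheduler recovers it by reassigning the links of requests that cannot be served in the current slot.

Condition (1) is presented in [1] as necessary for stability. With lossy links it is not necessary, as we check in Section 5. Our results establish $\Lambda$ as an inner bound on the capacity region, and they use no theorem of [1].

**Related work:** Max-Weight scheduling originates in [2]. It was applied to the present model in [1], where the cost of searching over all matchings is noted as a drawback. Switches with longer-lived memories are treated in [3]. For such switches with bipartite requests, Srikant [4] gives polynomial-time policies for a fraction of the capacity region. These either impose the blossom inequalities or scale the degree constraints by $2/3$.

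Condition (1) describes a fractional matching of a hypergraph. For edges of size $k$, the integrality gap is at most $k-1+1/k$, with equality for projective planes [5]. Anegg, Angelidakis and Zenklusen [6] give edgewise bounds for non-uniform hypergraphs, including one for the greedy algorithm. Used to make reservations, these results guarantee a load of about $1/k$. We guarantee load one, for all $k$ simultaneously, when the links are sufficiently lossy. Our Appendix adapts the iterated packing method of [7].

Maximal scheduling with reliable links was analyzed in [8, 9, 10], and Li and Negi [11] added priorities. For perfect links, the condition in our Theorem 1 is theirs, and our Lyapunov function is a weighted form of one used in this literature. It is known that channel fading can help greedy scheduling [12], and that random failures can give a cooperative game a nonempty core [13]. We know of no earlier network-independent threshold for (1). The new ingredient is Lemma 2. Its step of adding an edge to a random set resembles the one used in proofs of threshold theorems such as [14].

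**Our Contributions:** Let $p=\max_r p_r$.

- If every request uses at least $k\ge2$ links and $p\le k^{-1/(k-1)}$, one fixed priority order stabilizes all of $\Lambda$. This threshold is exact for fixed orders, for every $k$. The case $k=2$ covers every network with $p\le1/2$.
- In the same range, with Bernoulli arrivals, a greedy policy keeps the traffic-weighted mean queue size at most $\rho/(1-\rho)$.
- With policies that may depend on the arrival rates, all of $\Lambda$ is stabilizable when $p\le1/\sqrt3$. This fails at $p=0.721$. We also obtain matching asymptotic bounds for large requests and for $p\to1$.
- For bipartite requests and equal link probabilities, we find the exact guaranteed load for every request graph.

Section 2 describes the model, and Section 3 contains the preliminary lemmas. The main results are in Section 4 and are evaluated numerically in Section 5. We conclude in Section 6. One longer proof is deferred to the Appendix.

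## 2 System Model

There are $K$ links and $M$ types of requests, with $|L_i|\ge2$ and $p_r,q_i\in(0,1]$. Only the sets $L_i$ matter, not the underlying topology. Every such family of sets can be realized by a single switch with one link per user.

In slot $n$, link $r$ is *up* with probability $p_r$, independently across links and slots. The scheduler sees the set $T(n)$ of up links and *selects* types whose link sets are pairwise disjoint and contained in $T(n)$. A selected type $i$ with a nonempty queue has one departure with probability $q_i$, independently of everything else. Unused entanglement is lost. Writing $\mathbf D(n)$ for the departures and $\mathbf A(n)$ for the arrivals, we have
$$\mathbf Q(n+1)=\mathbf Q(n)-\mathbf D(n)+\mathbf A(n).$$
The vectors $\mathbf A(n)$ are i.i.d., with mean $\boldsymbol\lambda$ and finite second moments, and are independent of the links and measurements.

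The network is *stable* if
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\sum_i\mathbb E[Q_i(n)]<\infty .$$
A policy *stabilizes* $\boldsymbol\lambda$ if this holds for every such arrival process and every deterministic initial state. If some policy does so, $\boldsymbol\lambda$ is *stabilizable*. In a stable network $\mathbb E[\mathbf Q(N)]$ is bounded along a subsequence, and along it the average departure rates converge to $\boldsymbol\lambda$. All our instability proofs rest on this observation.

**Example 1.** Consider the three-user switch of [1], with one type for each pair of users, $q_i=1$, equal arrival rates and $p_r=p$. At load $\rho$ the total arrival rate is $\frac32\rho p^2$. One request can be served exactly when at least two links are up, which has probability $3p^2-2p^3$. The service rate exceeds the arrival rate for every $\rho<1$ if and only if $p\le3/4$.

## 3 Notation and Preliminary Results

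For a set $S$ of links, let $a(S)=\prod_{r\in S}p_r$. Put
$$\mu_i=\frac{\lambda_i}{q_i},\qquad x_i=\frac{\mu_i}{a(L_i)},\qquad C_{ij}=\begin{cases}1/a(L_i\cap L_j)&\text{if }L_i\cap L_j\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$
Then $\rho=\max_r\sum_{i:r\in L_i}x_i$, and we assume $\rho>0$. A *fractional matching* is a vector $\mathbf y\ge0$ with $\sum_{i:r\in L_i}y_i\le1$ for all $r$. In particular, $\mathbf x/\rho$ is one. Finally, let
$$\theta=\max\Big\{1,\ \max_i|L_i|\,p^{|L_i|-1}\Big\}.$$

**Definition 1 (Scan).** Given a list of distinct types and a set $T$ of links, the *scan* goes through the list in order. It selects type $j$ if $L_j\subseteq T$ and $L_j$ is disjoint from the sets already selected. The links of the selected types are *used*.

**Definition 2 (Greedy policy).** In each slot, a *greedy policy* lists all types with nonempty queues and scans the list on $T(n)$. The order may depend on the past and on independent randomness, but not on $T(n)$. The policy is *Rarest-First* if $a(L_i)$ is nondecreasing along every list.

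**Lemma 1.** *If the scan of a list on $T$ uses the set $U$, and $U\subseteq T'\subseteq T$, then the scan on $T'$ selects the same types.*

*Proof.* Suppose the two scans agree before type $j$. If $j$ is selected on $T$, then $L_j\subseteq U\subseteq T'$, so it is selected on $T'$. Otherwise $L_j\not\subseteq T$ or $L_j$ meets an earlier selection, so it is also rejected on $T'$. ∎

**Lemma 2.** *Fix a list, and let $s_j$ be the probability that its scan on the random set $T$ of up links selects $j$. For every type $i$ in the list,*
$$\sum_{j\preceq i}C_{ij}s_j\ge1, \tag{2}$$
*where the sum is over $i$ and the types before it.*

*Proof.* Scan the list on $T\cup L_i$. Either $i$ is selected, or an earlier type meeting $L_i$ is. Let $J\preceq i$ be the first selected type that meets $L_i$. It is a function of $T\setminus L_i$.

Suppose that $L_J\cap L_i\subseteq T$. The types selected before $J$ avoid $L_i$, so every link used up to and including $J$ lies in $T$. Lemma 1, applied to the list truncated after $J$, shows that the scan on $T$ also selects $J$.

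Since $T\cap L_i$ is independent of $J$, we obtain $s_j\ge\mathbb P(J=j)\,a(L_i\cap L_j)$. Hence $C_{ij}s_j\ge\mathbb P(J=j)$ for all $j\preceq i$, and summing gives (2). ∎

**Lemma 3.** *For every nonempty $S\subseteq L_i$,*
$$a(L_i\setminus S)\le\theta\,\frac{|S|}{|L_i|}. \tag{3}$$
*If all $|L_i|\ge k\ge2$ and $p\le k^{-1/(k-1)}$, then $\theta=1$. For any $p<1$, we have $\theta\le1/(ep\ln(1/p))$.*

*Proof.* The function $h(t)=tp^{t-1}$ is log-concave on $t>0$, and $h(1)=1$. Put $s=|S|$ and $\ell=|L_i|$. Then $h(s)\ge\min\{1,h(\ell)\}\ge h(\ell)/\theta$, so
$$a(L_i\setminus S)\le p^{\ell-s}=\frac s\ell\cdot\frac{h(\ell)}{h(s)}\le\theta\,\frac s\ell .$$
If $h(k)\le1$, log-concavity gives $h(t)\le1$ for all $t\ge k$. For $p<1$, the maximum of $h$ is $1/(ep\ln(1/p))$. ∎

We use the standard drift criterion. Suppose that $V\ge0$ and that the conditional expected increment of $V(\mathbf Q(n))$ is at most $B-\sum_iw_iQ_i(n)$, with constants $B$ and $w_i\ge0$. Summing over $n$ bounds the limiting time average of $\sum_iw_i\mathbb E[Q_i(n)]$ by $B$. The network is therefore stable if $w_i>0$ whenever $\lambda_i>0$.

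**Lemma 4.** *Suppose that, when all links succeed with probability $p$, a randomized rule that sees only the current link states selects each type $i$ with probability at least $(1+\eta)x_ip^{|L_i|}$, where $\eta>0$. Then $\boldsymbol\lambda$ is stabilizable in the original network.*

*Proof.* Enlarge $T(n)$ to $T'$ by adding each down link $r$ independently with probability $(p-p_r)/(1-p_r)$. The set $T'$ contains each link independently with probability $p$. Given $T'$, its links are up independently with probabilities $p_r/p$.

Apply the rule to $T'$, and keep the selected types whose links are all up. Type $i$ is kept with probability at least $(1+\eta)x_ia(L_i)=(1+\eta)\mu_i$. The drift of $\frac12\sum_iQ_i^2$ is then at most $B-\eta\sum_i\lambda_iQ_i$ for a constant $B$. ∎

## 4 Main Results

We begin with a stability condition that holds for all link probabilities.

**Theorem 1.** *Give each type $i$ a positive integer rank $\tau_i$, and suppose that*
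$$\sum_{j:\,\tau_j\le\tau_i}C_{ij}\mu_j<1\quad\text{for every }i. \tag{4}$$
*Then every greedy policy that lists the types in nondecreasing order of rank stabilizes $\boldsymbol\lambda$.*

*Proof.* Choose $\epsilon>0$ so that the sums in (4) are at most $1-\epsilon$. Choose $\delta\in(0,1)$ so that $\delta\sum_jC_{ij}\mu_j\le\epsilon/2$ for all $i$. Put $z_i=Q_i/q_i$ and
$$V=\frac12\sum_{i,j}\delta^{\max(\tau_i,\tau_j)}C_{ij}z_iz_j .$$
Condition on the past and on the current list, with $s_j=0$ for unlisted types. The expected increment of $z_j$ is $\mu_j-s_j$, and the increments have bounded second moments. Since $C$ is symmetric, the drift of $V$ is at most
$$B+\sum_iz_i\sum_j\delta^{\max(\tau_i,\tau_j)}C_{ij}(\mu_j-s_j).$$

If $z_i>0$, then $i$ is listed. By (2) and (4), the terms with $\tau_j\le\tau_i$ contribute at most $-\epsilon\delta^{\tau_i}$ to the inner sum. The other terms contribute at most $\delta^{\tau_i+1}\sum_jC_{ij}\mu_j\le\epsilon\delta^{\tau_i}/2$. The drift is therefore at most $B-\frac\epsilon2\sum_i\delta^{\tau_i}z_i$. ∎

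**Theorem 2.** *Every Rarest-First policy stabilizes every $\boldsymbol\lambda$ with $\theta\rho<1$.*

*Proof.* Rank the types by $a(L_i)$, giving equal ranks to equal values. If $\tau_j\le\tau_i$ and $L_i\cap L_j\ne\emptyset$, then (3) gives
$$C_{ij}\,a(L_j)\le\frac{a(L_i)}{a(L_i\cap L_j)}=a(L_i\setminus L_j)\le\theta\,\frac{|L_i\cap L_j|}{|L_i|}. \tag{5}$$
The sum in (4) is thus at most
$$\frac\theta{|L_i|}\sum_jx_j|L_i\cap L_j|=\frac\theta{|L_i|}\sum_{r\in L_i}\ \sum_{j:\,r\in L_j}x_j\le\theta\rho<1 .$$
Theorem 1 now applies. ∎

**Corollary 1.** *If every request uses at least $k\ge2$ links and $p\le k^{-1/(k-1)}$, then any fixed order of nondecreasing $a(L_i)$ stabilizes all of $\Lambda$. In particular, this holds in every network with $p\le1/2$.*

This policy needs neither the arrival rates nor the queue sizes, only which queues are empty. When the values $a(L_i)$ are all equal, every greedy policy is Rarest-First. Theorem 2 then also covers longest-queue-first, oldest-request-first and round-robin.

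Next, we show that queue sizes can be used to obtain a backlog bound that does not grow with the network.

**Theorem 3.** *Suppose that $\theta\rho<1$. The greedy policy that lists the types in nonincreasing order of $\kappa_i=q_iQ_i(n)/|L_i|$ satisfies*
$$\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\sum_i\lambda_i\mathbb E[Q_i(n)]\le\frac{\theta\rho}{2(1-\theta\rho)}\sum_i\big(\mathbb E[A_i^2]+\lambda_i\big).$$
*For Bernoulli arrivals, the mean queue size weighted by $\lambda_i/\sum_j\lambda_j$ is therefore at most $\theta\rho/(1-\theta\rho)$.*

*Proof.* Condition on the past and the list, and give link $r$ the price $u_r=\sum_{j:r\in L_j}\kappa_js_j$. Inequality (3) says that $|L_i\cap L_j|\ge|L_i|a(L_i)C_{ij}/\theta$. Hence, by (2), every listed type $i$ satisfies
$$\sum_{r\in L_i}u_r\ge\kappa_i\sum_{j\preceq i}|L_i\cap L_j|\,s_j\ge\frac{q_iQ_i\,a(L_i)}\theta .$$
For an unlisted type the right side is zero. Multiplying by $x_i$ and summing, we obtain
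$$\frac1\theta\sum_i\lambda_iQ_i\le\rho\sum_ru_r=\rho\sum_jq_js_jQ_j .$$

The last sum is the conditional expectation of $\mathbf Q\cdot\mathbf D$. Since $(A_i-D_i)^2\le A_i^2+D_i$, the expected increment of $\frac12\sum_iQ_i^2$ in slot $n$ is at most
$$\frac12\sum_i\big(\mathbb E[A_i^2]+\mathbb E[D_i(n)]\big)-\Big(\frac1{\theta\rho}-1\Big)\sum_i\lambda_i\mathbb E[Q_i(n)].$$
Sum over $n\le N$ and use $\sum_{n\le N}\mathbb E[D_i(n)]\le Q_i(1)+N\lambda_i$. ∎

The threshold in Corollary 1 is exact.

**Theorem 4.** *Let $k\ge2$ and $p>k^{-1/(k-1)}$. There is a switch with all $p_r=p$ and all $|L_i|=k$ in which every fixed priority order fails to stabilize some $\boldsymbol\lambda\in\Lambda$.*

*Proof.* Arrange $k^2$ links in a square. Let the types be the $k$ rows and the $k$ columns, with $q_i=1$. By symmetry, assume that the last type in the order is a row. Since $kp^{k-1}>1$, for small $\epsilon>0$ there is a number $\xi$ with
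$$(1-\epsilon p^{k-1})^k<\xi<1-\epsilon .$$
Give this row the rate $\xi p^k$, each column the rate $\epsilon p^k$, and the other rows rate zero. The load is $\xi+\epsilon<1$.

Use independent Bernoulli arrivals and start with empty queues. No column is ever blocked, so the column queues are independent ergodic birth–death chains. Equating their arrival and departure rates shows that each is nonempty with limiting probability $\epsilon$.

Given that the links of the last row are up, a column blocks it exactly when that column is nonempty and its other $k-1$ links are up. The limiting service rate of the row is thus at most $p^k(1-\epsilon p^{k-1})^k$, which is less than its arrival rate. ∎

Policies that depend on $\boldsymbol\lambda$ can go beyond $1/2$.

**Theorem 5.** *In every network with $p\le1/\sqrt3$, every $\boldsymbol\lambda\in\Lambda$ is stabilizable.*

*Proof.* See Appendix A. ∎

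We now turn to limits that apply to all policies. Let $p_k^*$ be the supremum of the $p$ for which all of $\Lambda$ is stabilizable in every network with link probabilities at most $p$ and all $|L_i|\ge k$. Let $\gamma(p)$ be the supremum of the $t$ for which $\rho<t$ implies stabilizability in every network with link probabilities at most $p$.

**Theorem 6.**

(a) *$1/\sqrt3\le p_2^*\le p_3^*\le0.721$.*

(b) *Let $k\ge3$, and let $m$ be the largest prime power less than $k$. Then*
$$k^{-1/(k-1)}\le p_k^*\le\Big(m+\frac1{m+1}\Big)^{-1/k}.$$
*In particular, $k\,(p_k^*)^k\to1$ as $k\to\infty$.*

(c) *$\gamma(p)\ge ep\ln(1/p)$ for all $p<1$, and $\gamma(p)\sim e(1-p)$ as $p\to1$.*

*Proof.* The lower bounds follow from Theorems 2 and 5 and Lemma 3.

For the upper bounds, take the points of a projective plane of order $m$ as links and its $m^2+m+1$ lines as types. Add $k-m-1\ge0$ private links to each type. Set $p_r=p$, $q_i=1$ and $x_i=\rho/(m+1)$. Each point lies on $m+1$ lines, so the load is $\rho$. Any two lines meet, so at most one request is served per slot. Stability therefore requires
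$$\rho\Big(m+\frac1{m+1}\Big)p^k\le\mathbb P(L_i\subseteq T\text{ for some }i)\le1. \tag{6}$$

Letting $\rho\to1$ proves the upper bound in (b). The limit follows because $m/k\to1$, by the prime number theorem.

For (c), choose primes $m$ with $m\ln(1/p)\to1$, and take $k=m+1$. Then (6) gives $\gamma(p)\le1/(mp^{m+1})\sim e(1-p)$.

For (a), take the Fano plane, with $m=2$ and $k=3$. The sets containing a line are 7 sets of size three, 28 sets of size four, and all larger sets. With $\bar p=1-p$, the probability in (6) is
$$p^3\big(7\bar p^4+28p\bar p^3+21p^2\bar p^2+7p^3\bar p+p^4\big).$$
At $p=0.721$ the bracket equals $2.3328\ldots<7/3$, so (6) fails for $\rho$ close to one. ∎

The lower bounds in (b) and (c) are attained by a fixed priority order. In these two limits, no policy has a better worst-case guarantee to first order.

Finally, suppose that every request uses two links. The types are then the edges of a multigraph whose vertices are the links. For odd $\ell\ge3$, define
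$$\beta_\ell(p)=1+\frac{(1-p)(1+p^{\ell-2})}{1+p}-\frac{p^{\ell-2}}\ell .$$

**Theorem 7.** *Suppose that all $|L_i|=2$. Let $\beta=\min\{1,\beta_g(p)\}$, where $g$ is the length of a shortest odd cycle, and let $\beta=1$ if there is no odd cycle. Every $\boldsymbol\lambda$ with $\rho<\beta$ is stabilizable. If all $p_r=p$, then $\beta$ cannot be replaced by a larger number.*

*In particular, the load guaranteed over all such switches is $\min\{1,\,2-4p/3\}$. It equals one if and only if $p\le3/4$.*

*Proof.* First take all link probabilities equal to $p$, and consider an oriented cycle of odd length $\ell$. If some link is down, pair off consecutive links from the start of each maximal run of up links. If all links are up, choose a maximum matching uniformly at random. This rule always selects a maximum matching of the up links. It selects each edge with probability
$$(1-p)\sum_{t=1}^{(\ell-1)/2}p^{2t}+\frac{\ell-1}{2\ell}\,p^\ell=\frac12p^2\beta_\ell(p). \tag{7}$$

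With $d=(1-p)/(1+p)$, we have $1-\beta_\ell=p^{\ell-2}(1/\ell-d)-d$. If this is positive, then $1/\ell>d$, and decreasing $\ell$ only increases it. Hence $\min\{1,\beta_\ell\}$ is nondecreasing in $\ell$.

By Balinski's theorem [15], every vertex of the fractional matching polytope of a graph has entries in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form vertex-disjoint odd cycles. Sample a vertex from a distribution with mean $\mathbf x/\rho$. Select its edges of value one whenever their links are up, and apply the rule above on its cycles. By (7), type $i$ is selected with probability at least $\beta p^2x_i/\rho$. Lemma 4 proves the first claim.

For the converse, let all $p_r=p$. A single type with $x_i>1$ is unstable. If there is an odd cycle, put $x_i=\rho/2$ on a shortest one and $x_i=0$ elsewhere. Stability requires $g\rho p^2/2$ selections per slot on this cycle, whereas (7) allows at most $g\beta_gp^2/2$. The last assertion follows from $\beta_3=2-4p/3$. ∎

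## 5 Numerical Results

In this section we evaluate the preceding bounds. No simulation is involved. The table lists the thresholds for networks whose requests use at least $k$ links, rounded outward.

| $k$ | Exact threshold for a fixed order | Bounds on $p_k^*$ |
|---|---|---|
| 2 | $1/2$ | 0.577 to 0.721 |
| 3 | $3^{-1/2}$ | 0.577 to 0.721 |
| 4 | $4^{-1/3}$ | 0.629 to 0.745 |
| 10 | $10^{-1/9}$ | 0.774 to 0.802 |
| 20 | $20^{-1/19}$ | 0.854 to 0.863 |

Theorem 2 and (6) give $0.258\le\gamma(0.9)\le0.316$ and $0.132\le\gamma(0.95)\le0.147$. For bipartite requests, the threshold rises from $3/4$ at $g=3$ to about $0.86$ at $g=5$ and $0.90$ at $g=7$.

Next, we check that (1) is not necessary, using the seven-link network simulated in [1]. Its two types share one link, of probability $0.6$, and
$$a(L_1)=0.3024,\qquad a(L_2)=0.3888,\qquad \mathbf q=(0.75,\,0.8).$$
For $\boldsymbol\lambda=(0.105,\,0.175)$, we get $\boldsymbol\mu=(0.14,\,0.21875)$ and $\rho\approx1.026$, so $\boldsymbol\lambda\notin\Lambda$. With type 1 ranked first, the two sums in (4) are about $0.463$ and $0.796$. Theorem 1 shows that this fixed order stabilizes the network. This agrees with the stable Max-Weight simulation reported in [1] for the same rates.

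## 6 Conclusions

We showed that, with independent links and one-slot memories, the failure of the per-link load condition to guarantee stability requires reliable links. The condition is sufficient in every network when $p\le1/\sqrt3$, and one fixed priority order achieves it when $p\le1/2$. We determined the exact thresholds for fixed orders and for bipartite requests, and the asymptotic threshold for large requests.

We did not determine the universal threshold $p_2^*\in[1/\sqrt3,\,0.721]$. It would be interesting to know whether the Fano plane is the worst network. Our guarantees also concern $\Lambda$, which can be smaller than the capacity region, so they do not assert throughput optimality. Extending Lemma 2 to entanglement that survives for several slots is another open direction.

## A Proof of Theorem 5

Let all links have success probability $p\le1/\sqrt3$. Call a vector $\mathbf y$ *realizable* if there is a random list, independent of $T$, whose scan selects each type $i$ with probability exactly $y_ip^{|L_i|}$. We prove that every fractional matching is realizable. Applying this to $\mathbf x/\rho$ and using Lemma 4 proves the theorem.

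We use three facts. The realizable vectors form a convex set. Appending types to a list does not change the selection probabilities of those already in it. Inequality (2) can be averaged over random lists that end with $i$.

Call a type *long* if it has at least three links, and a *pair* otherwise.

### A.1 Long types

Suppose that $\mathbf y$ vanishes on the pairs. By Lemma 3, the network of long types has $\theta=1$. We insert these types in nonincreasing order of size.

Assume that the types before $i$ already have their required selection probabilities. If $i$ is always appended to the list, then (2) and (5) give
$$\frac{s_i}{p^{|L_i|}}\ge1-\sum_{j\text{ before }i}C_{ij}\,y_jp^{|L_j|}\ge1-\frac1{|L_i|}\sum_{r\in L_i}\ \sum_{j\ne i:\,r\in L_j}y_j\ge y_i .$$
Appending $i$ with a suitable probability therefore gives it exactly the required selection probability.

### A.2 Pairs

Fix the coordinates of $\mathbf y$ on the long types. The remaining coordinates range over a polytope, and by convexity we may assume that they form a vertex of it. The incidence vectors of the pairs with $y_i>0$ are then linearly independent, since a dependence would allow a perturbation in both directions.

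These pairs therefore form a simple graph in which no subgraph has more edges than non-isolated vertices. Every subgraph with an edge thus has a vertex of degree one or two. We prove realizability for all fractional matchings whose graph of pairs has this property, by induction on the number of edges. Section A.1 is the base case.

Choose a link $v$ of degree one or two. By induction, take a random list that realizes $\mathbf y$ with the pairs at $v$ removed. For a pair $\{v,b\}$ of value $y_b$, let $E_b$ be the event that $v$ and $b$ are both up and unused after the scan. This is the event that the pair would be selected if it were appended.

A listed type containing $b$ has at least one link outside $\{v,b\}$. A listed type containing $v$ but not $b$ is long, so it has at least two. By (2),
$$\frac{\mathbb P(E_b)}{p^2}\ge1-\sum_{\substack{j\text{ listed}\\L_j\cap\{v,b\}\ne\emptyset}}y_j\,p^{|L_j\setminus\{v,b\}|}\ge1-(p+p^2)(1-y_b)\ge y_b, \tag{8}$$
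because $p+p^2<1$. If $v$ has degree one, we append the pair with a suitable probability and are done.

Otherwise, let the two pairs be $\{v,b\}$ and $\{v,c\}$, and put $\sigma=y_b+y_c\le1$. We may append neither pair, either one alone, or both in either order. These five options give the vertices of the polygon
$$0\le s_b\le\mathbb P(E_b),\qquad 0\le s_c\le\mathbb P(E_c),\qquad s_b+s_c\le\mathbb P(E_b\cup E_c).$$
In view of (8), it remains to prove that $\mathbb P(E_b\cup E_c)\ge p^2\sigma$.

Let $W$ be the number of used links among $b$ and $c$. In Section A.3 we show that
$$\mathbb P(E_b\cup E_c)\ge p^2(2-p)-\mathbb P(v\text{ is used})-p\Big(1-\frac p2\Big)\mathbb E[W]. \tag{9}$$
Only long types in the list contain $v$, so $\mathbb P(v\text{ is used})\le p^3(1-\sigma)$. Every type has at least two links, so $\mathbb E[W]\le p^2(2-\sigma)$. Substituting in (9), we get
$$\frac{\mathbb P(E_b\cup E_c)}{p^2}-\sigma\ge(2-\sigma)\Big(1-2p+\frac{p^2}2\Big)\ge0,$$
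since $1/\sqrt3<2-\sqrt2$. This completes the induction.

### A.3 Proof of (9)

It suffices to prove (9) conditionally on the list and on the states of all links other than $v,b,c$. Put $Y=T\cap\{b,c\}$. Let $\mathcal F$ be the family of nonempty sets $S\subseteq\{b,c\}$ with the following property: when $v$ is up and $Y=S$, the scan uses all of $S$ and does not use $v$.

If $v$ is up, $Y\ne\emptyset$, and neither $E_b$ nor $E_c$ occurs, then $v$ is used or $Y\in\mathcal F$. Hence
$$\mathbb P(E_b\cup E_c)\ge p(2p-p^2)-\mathbb P(v\text{ is used})-p\,\mathbb P(Y\in\mathcal F).$$
We must show that $\mathbb P(Y\in\mathcal F)\le(1-p/2)\,\mathbb E[W]$, and we may assume that $\mathcal F\ne\emptyset$.

By Lemma 1, when $Y\in\mathcal F$, all of $Y$ is used whether or not $v$ is up. Let $t\le2p(1-p)$ be the probability that $Y$ is a singleton in $\mathcal F$. There are two cases.

- If $\{b,c\}\in\mathcal F$, then $\mathbb P(Y\in\mathcal F)=t+p^2$ and $\mathbb E[W]\ge t+2p^2$.
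- Otherwise $\mathcal F$ contains a singleton, say $\{b\}$. Then $W\ge1$ whenever $Y=\{b,c\}$. Indeed, if neither link were used, Lemma 1 would show that $b$ remains unused when $c$ is removed, a contradiction. Thus $\mathbb P(Y\in\mathcal F)=t$ and $\mathbb E[W]\ge t+p^2$.

In both cases,
$$\frac{\mathbb P(Y\in\mathcal F)}{\mathbb E[W]}\le\frac{t+p^2}{t+2p^2}\le\frac{2p-p^2}{2p}=1-\frac p2 .$$
This proves (9), and with it Theorem 5. ∎
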